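# Learning in Society at the Efficient Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who experiments alone among infinitely many alternatives can settle on a mediocre one, and even a perfectly patient one improves slowly. We study a continuum of Bayesian agents who each face an infinite-armed bandit with normal noise. In every period an agent sees which arm one random partner is using, but not its payoff, and may copy it. For every common prior, discount factor and equilibrium, society's total shortfall relative to the top $\varepsilon$ quantile of the arms is $O(1+\log(1/\varepsilon))$. If the upper tail of the prior is regularly varying with index $\alpha$, every equilibrium has regret asymptotic to $(\alpha\sigma/\kappa)\log T$ over $T$ periods. Here $\sigma$ is the standard deviation of the noise and $\kappa\approx0.512$ is a constant of the Gaussian random walk. A planner who dictates the agents' strategies cannot improve on this constant. Thus self-interested agents, even myopic ones, learn at exactly the efficient speed.

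JEL Classification: C73, D82, D83.

Key words: Infinite-Armed Bandit, Social Learning, Imitation, Speed of Learning.

## 1 Introduction

An agent who discounts the future may stop experimenting before he finds the best alternative (Rothschild, 1974). Camargo (2006) shows that a very thin flow of information can undo this effect. In his model a continuum of agents face the same two-armed bandit, and each sees the action of one random partner per period. If priors are sufficiently heterogeneous, society converges to the better arm. This leaves open how much such a flow of information is worth. Does it work when there are too many alternatives for popularity to be observed? How fast is it? And how much is lost because agents ignore the value of their experiments to others?

We answer these questions by placing Camargo's meetings in the infinite-armed bandit of Banks and Sundaram (1992). Arms have independent qualities, drawn from a common prior. In each period an agent keeps his arm, draws a new one, or copies the arm of his last partner. He never meets two users of the same arm, so he cannot judge an arm by its popularity. All he knows about a partner's arm is that someone is using it.

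We establish three results. First, for any prior, society does as well as the top $\varepsilon$ quantile of the arms up to a total shortfall of order $\log(1/\varepsilon)$. A lone agent may need order $1/\varepsilon$ periods just to come across such an arm. Second, there is a limit to the speed of learning under any profile of strategies, whether or not it is an equilibrium. Third, and this is the main result, every equilibrium attains this limit with the exact constant when the prior has a regularly varying tail. With a uniform prior and unit noise, regret over $T$ periods is asymptotically about $1.95\log T$, both in equilibrium and under the best plan. For a lone agent it is at least of order $\sqrt T$ under any policy; see Berry et al. (1997) and Bayati et al. (2020).

The reason for efficiency is the following. As society improves, the arms in use become hard to tell apart, and a few rewards move the mean of a belief without changing its variance. An agent's own arm and a copied arm then have the same option value, so he keeps his arm exactly when its expected quality exceeds the population average. This rule does not depend on the discount factor, and it is also the rule that raises the average fastest. Most of our work goes into showing that every equilibrium enters this regime and that no plan gains by avoiding it.

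The closest work is Camargo (2006) and its published version, Camargo (2014), which treats finitely many arms. Both concern limits rather than speed, as does Aoyagi (1998). Equilibrium experimentation is inefficient in Bolton and Harris (1999) and Keller et al. (2005), and myopic agents who share their histories fail to learn in Banihashem et al. (2023). Huang et al. (2024) bound the speed of learning from actions when signals are exogenous. Schlag (1998) and Celis et al. (2017) show that certain prescribed imitation rules generate replicator or multiplicative-weights dynamics, the latter with a learning time logarithmic in the number of arms. Here imitation is derived from equilibrium. Rendell et al. (2010) find in simulations that copying pays because agents filter the alternatives that they display. Selection and imitation drive growth in Luttmer (2007), Lucas and Moll (2014), and Perla and Tonetti (2014), where a producer knows the productivity of his own technique. Our Lemma 6 combines the improvement principle of Banerjee and Fudenberg (2004) with Fisher's (1930) observation that selection raises the mean in proportion to the variance.

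Section 2 describes the model and Section 3 the aggregate dynamics. Section 4 analyzes an agent's problem. Section 5 contains the three theorems, and Section 6 concludes. The longer proofs are in the appendices.

**Some conventions, definitions, and facts.** For a probability measure $\mu$ on the line, $\mu(f)=\int f\,d\mu$, $x(\mu)$ is its mean, and $u(\mu)$ is its variance. We write $\mu\succeq\mu'$ if $d\mu/d\mu'$ is nondecreasing; this implies first-order stochastic dominance. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $S_k$ be the sum of $k$ independent standard normal variables, and for $\gamma>0$ let $N(\gamma)=\sup_{k\ge0}(S_k-\gamma k)$. By Spitzer (1956), $\mathrm EN(\gamma)=\sum_{k\ge1}k^{-1}\mathrm E(S_k-\gamma k)^+$. This function is continuous and strictly decreasing from $\infty$ to $0$. We define $\kappa$ as the unique solution of
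$$\mathrm EN(\kappa)=\kappa .$$
Numerically, $\kappa\approx0.512$.

## 2 The Model

Periods are $t=0,1,\ldots$. There is a unit mass of infinitely lived agents with discount factor $\beta\in[0,1)$. An arm has a fixed, unobserved quality $\theta$. Using it yields the private reward $y=\theta+\xi$, where the noise terms are normal with mean zero and independent of everything else. We choose units so that their variance is one. The quality of a newly drawn arm has a nondegenerate distribution $F$ on $[-B,0]$, where the top of the support is normalized to $0$.

In period $0$ each agent draws a new arm. In every period he uses his arm, collects the reward, and then sees which arm a random partner is using. At the start of each period $t\ge1$ he makes one of three choices: *keep* his arm, *draw* a new one, or *copy* the arm of his period $t-1$ partner. Arms that he abandons or declines cannot be recalled, and the names of arms carry no information.

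Let $F_t$ be the distribution of the qualities in use in period $t$. Random matching in a continuum is modeled in the usual reduced form: the arm of an agent's period $t$ partner has a quality drawn from $F_t$, independently of everything else in that agent's problem.

A strategy is a measurable rule that selects one of the three choices as a function of the agent's past choices, his past rewards, and a private random seed. Because of the seed, a single strategy also describes a population in which different agents use different rules. A strategy generates $\{F_t\}$ recursively: $F_0=F$, and $F_t$ is the law of the quality used in period $t$ by an agent who follows the strategy and faces $F_0,\ldots,F_{t-1}$. Write
$$W_t=x(F_t),\qquad u_t=u(F_t),\qquad m_t=F_t(\theta^2),\qquad R_T=\sum_{t<T}|W_t| .$$
Thus $R_T$ is the regret per capita. Let $R_T^*$ be its infimum over all strategies. This is the regret of a planner who knows $T$ and dictates behavior, but cannot change what agents observe.

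The following assumption is imposed only where stated. The uniform distribution satisfies it with $\alpha=1$.

ASSUMPTION R. *There is $\alpha>0$ such that $F([-bx,0])/F([-x,0])\to b^\alpha$ as $x\downarrow0$, for every $b>0$.*

## 3 Preliminaries

**Definition:** *An equilibrium is a strategy that, given the sequence $\{F_t\}$ it generates, maximizes the expected discounted sum of current and future rewards in every period, after almost every history that it reaches.*

**Lemma 1.** *An equilibrium exists.*

The proof is in Appendix A. The rest of this section applies to any strategy.

Say that an agent is in *cohort $s$* in period $t$ if he copied in period $s+1$ and has kept that arm through period $t$. Let $p_{s,t}(\theta)$ be the probability of this event, given that the arm of his period $s$ partner has quality $\theta$. He has observed $n=t-s-1$ rewards from the arm, so for some $\varphi:\mathbb R^n\to[0,1]$,
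$$p_{s,t}(\theta)=\mathrm E\,\varphi(\theta+\xi_1,\ldots,\theta+\xi_n)=\mathrm E\big[\varphi(\xi_1,\ldots,\xi_n)\,e^{\theta S_n-n\theta^2/2}\big].\tag{1}$$
Define $q_{s,t}$ in the same way, with $n=t-s$, for an arm newly drawn in period $s$. Then $dF_t=L_t\,dF$, where
$$L_t=\sum_{s\le t}q_{s,t}+\sum_{s<t}p_{s,t}L_s.\tag{2}$$
These formulas define $L_t(\theta)$ for every real $\theta$, including qualities that no arm has.

**Lemma 2.** *$L_t$ is positive and continuous, and $\log L_t(\theta)+t\theta^2/2$ is convex on $\mathbb R$.*

**Proof:** Finite functions of the form $\int e^{\theta z}\pi(dz)$, with $\pi$ a positive measure, are closed under sums and products and include $e^{\theta^2/2}$. By (1), (2) and induction, $L_t(\theta)e^{t\theta^2/2}$ has this form. It is not identically zero, so it is positive and log-convex. □

We compare $F_t$ with the probability measures
$$G_{t,z}(d\theta)\propto\exp\{-t[(z-\theta)^+]^2/2\}\,F(d\theta),\qquad M(t,z)=x(G_{t,z}).$$
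They increase with $z$ in the order $\succeq$. For $z\ge0$, $G_{t,z}$ is the posterior about a new arm after $t$ rewards with average $z$.

**Lemma 3.** *If $L_t$ is nondecreasing, then $u_t\ge u(G_{t,z})-2B\,|W_t-M(t,z)|$ for every $z$.*

**Proof:** Let $r=dF_t/dG_{t,z}$ and $M=M(t,z)$. The function $r$ is convex to the left of $z$ by Lemma 2, and nondecreasing to its right. Hence $\{r\le1\}\cap[-B,0]$ is a nonempty interval $[\theta_1,\theta_2]$, and $\int(\theta-\theta_1)(\theta-\theta_2)(r-1)\,dG_{t,z}\ge0$. Rearranging gives $u_t-u(G_{t,z})\ge(\theta_1+\theta_2-W_t-M)(W_t-M)$. □

**Lemma 4.** *Suppose Assumption R holds and $z_t\to z\in(0,\infty)$. Under $G_{t,z_t}$, the variable $t|\theta|$ converges in law and in all moments to the Gamma distribution with shape $\alpha$ and rate $z$, which has mean $\alpha/z$ and variance $\alpha/z^2$.*

**Proof:** Karamata's theorem (Feller, 1971, XIII.5) gives, for each integer $k\ge0$,
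$$\int|\theta|^ke^{\lambda\theta}dF\sim\alpha\Gamma(\alpha+k)\lambda^{-k}F([-1/\lambda,0])\quad\text{as }\lambda\to\infty.$$
Take $\lambda=tz_t$. The remaining factor $e^{-t\theta^2/2}$ lies between $1-t\theta^2/2$ and $1$, so it changes each integral by a relative amount $O(1/t)$. The Gamma distribution is determined by its moments. □

## 4 The Individual Learning Problem

Fix an equilibrium. Constants in this section depend only on $B$ and $\beta$, unless stated otherwise.

### 4.1 Description and Basic Results

Normalize discounted sums by the factor $1-\beta$. Let $U_t$ be the value of switching arms in period $t$, by copying or drawing, whichever is better. Put $w_t=(U_t-\beta U_{t+1})/(1-\beta)$. Using an arm with belief $\mu$ in period $t$, and continuing optimally, is worth $U_t+(1-\beta)\Phi_t(\mu)$, where
$$\Phi_t(\mu)=\sup_{\tau\ge1}\mathrm E_\mu\sum_{k<\tau}\beta^k(\theta-w_{t+k})=x(\mu)-w_t+\beta\,\mathrm E_\mu\Phi_{t+1}(\mu^y)^+.\tag{3}$$
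Here $\tau$ ranges over stopping times, possibly infinite, and $\mu^y$ is the posterior after the reward $y$.

**Lemma 5.** *An agent keeps an arm if and only if the sum of his rewards from it exceeds a threshold, which depends only on the current period and on when and how he acquired the arm. Each $L_t$ is nondecreasing. Moreover, $\Phi_t(F_{t-1})=0$, and we may assume that every switch is a copy.*

**Proof:** If $\mu\succeq\mu'$ and $y\ge y'$, then $\mu^y\succeq(\mu')^{y'}$. Also, the reward is stochastically larger under $\mu$ than under $\mu'$. Value iteration in (3) therefore shows that $\Phi_t(\mu)-x(\mu)$ is nondecreasing in $\succeq$. So $\Phi_t$ is strictly increasing in the sum of past rewards. Ties have probability zero, which gives the threshold rule.

Consequently $p_{s,t}$ and $q_{s,t}$ are nondecreasing, and so is $L_t$ by (2). Thus $F_{t-1}\succeq F$, and copying is strictly better than drawing unless $F_{t-1}=F$. In that case the two choices are equivalent and we call both a copy. □

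Let $\nu_t$ be a random agent's belief at the start of period $t$ about the arm he has just used, and $\mu_t$ his belief about the arm he then chooses. So $\mu_t=\nu_t$ if he keeps and $\mu_t=F_{t-1}$ if he copies, and $\mathrm E\mu_t=\mathrm E\nu_{t+1}=F_t$. The average continuation value and its increment are
$$V_t=(1-\beta)\sum_{k\ge0}\beta^kW_{t+k},\qquad d_t=V_{t+1}-V_t .$$

**Lemma 6.** *We have $V_{t-1}\le U_t\le V_t$, $\;V_t-W_t=\beta d_t/(1-\beta)$, and*
$$d_t\ge(1-\beta)\,\mathrm E\big(x(\nu_{t+1})-W_t\big)^+\ge c\,u_t .$$

**Proof:** Copying in every period from $t$ on yields $V_{t-1}$, and every agent's value is at least $U_t$. This gives the first claim. The second follows from $V_t=(1-\beta)W_t+\beta V_{t+1}$.

In period $t+1$ an agent can take whichever of his own arm and his partner's has the higher mean, and copy forever after. Hence $V_{t+1}\ge(1-\beta)\mathrm E\max\{x(\nu_{t+1}),W_t\}+\beta V_{t+1}$, which is the first displayed inequality. Finally, if $y$ is his period $t$ reward,
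$$\mathrm E(x(\nu_{t+1})-W_t)^+\ge\mathrm E[(\theta-W_t)1\{y>0\}]=\mathrm{Cov}_{F_t}\big(\theta,\Pr(\theta+\xi>0\mid\theta)\big)\ge c\,u_t,$$
because the normal density is bounded below on $[-B,0]$. □

### 4.2 Learning

**Lemma 7.** *Let $\mu$ be a belief on $[-B,0]$, and $X_k$ the posterior mean after $k$ rewards.*

*(a) $\mathrm E(X_k-x(\mu))^+\le\sqrt k\,u(\mu)$.*

*(b) If the $k$ rewards sum to $Y$, then $X_k\le x(\mu)+(Y^++\sqrt k)\,\mu(\theta^2)$.*

*(c) For $y$ in a bounded set, each of*
$$x(\mu^y)-x(\mu)-y\,u(\mu),\qquad u(\mu^y)-u(\mu),\qquad\mu^y(\theta^2)-\mu(\theta^2),\qquad\mu^y(|\theta|^3)$$
*is at most $C\mu(|\theta|^3)$ in absolute value, where $C$ depends on the set.*

**Proof:** (a) The left side equals $\mathrm{Cov}_\mu(\theta,\Pr(X_k>x(\mu)\mid\theta))$. The probability of any event determined by $k$ rewards is $\sqrt k$-Lipschitz in $\theta$.

(b) By monotonicity assume $Y\ge0$. The likelihood $e^{-|\theta|Y-k\theta^2/2}$ lies between $1-(Y+\sqrt k)|\theta|$ and $1$. Use the lower bound in the numerator of the posterior mean of $|\theta|$ and the upper bound in the denominator.

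(c) The likelihood $e^{\theta y-\theta^2/2}$ equals $1+\theta y+O(\theta^2)$ and is bounded away from zero. Substitute it in Bayes' rule and use $\mu(|\theta|)\mu(\theta^2)\le\mu(|\theta|^3)$. □

### 4.3 Characterization

Like Theorem 1 of Camargo (2006), the next result bounds behavior without solving the agent's problem. Part (b) says that he is nearly myopic if his belief has about the same variance as the population distribution. Let $e_t(\mu)=\mu(|\theta|^3)+|V_{t-1}|\,\mu(\theta^2)$.

**Proposition 1.** *Consider an agent with $\nu_t=\mu$, and let $e=e_t(\mu)+e_t(F_{t-1})$.*

*(a) If he keeps, then $x(\mu)\ge W_{t-1}-Cu(\mu)$. Consequently $W_t\ge W_{t-1}-Cu_{t-1}$.*

*(b) If he keeps, then $x(\mu)\ge W_{t-1}-C(u(\mu)-u_{t-1})^+-Ce$. If he copies, then $x(\mu)\le W_{t-1}+C(u_{t-1}-u(\mu))^++Ce$.*

**Proof:** Write $x=x(\mu)$ and $u=u(\mu)$.

(a) Since $\Phi_t(F_{t-1})=0$, we have $\sum_{k<n}\beta^k(W_{t-1}-w_{t+k})\le0$ for every $n\le\infty$. So (3) gives
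$$\Phi_t(\mu)\le x-W_{t-1}+\sum_{k\ge1}\beta^k\,\mathrm E(X_k-W_{t-1})^+.\tag{4}$$
If $x\le W_{t-1}$, the sum is at most $Cu$ by Lemma 7(a). This proves the first claim. The second follows by averaging, as $\mathrm Eu(\nu_t)\le u_{t-1}$.

(b) Define
$$\Psi_t(x,u)=\sup_{\tau\ge1}\mathrm E\sum_{k<\tau}\beta^k(x+uS_k-w_{t+k}),$$
where $\tau$ ranges over stopping times of the random walk. This function has slope at least one in $x$. It is convex, even and $C$-Lipschitz in $u$, and hence nondecreasing for $u\ge0$.

Write a stopping time in (3) as a function of the centered rewards $y-x$, and let $\pi(b)$ be the probability of $\{\tau>k\}$ when $\theta-x=b$. Then $\pi'(0)=\mathrm E[S_k;\tau>k]$ and $|\pi''|\le2k$. Therefore
$$\Big|\int(\theta-w_{t+k})\pi(\theta-x)\,d\mu-\mathrm E[x+uS_k-w_{t+k};\tau>k]\Big|\le k\,\mu\big(|\theta-w_{t+k}|(\theta-x)^2\big)\le Ck\,e_t(\mu),$$
because $|w_{t+k}|\le|V_{t-1}|/(1-\beta)$ by Lemma 6. Hence $|\Phi_t(\mu)-\Psi_t(x,u)|\le Ce_t(\mu)$. Applying this also to $F_{t-1}$, we find that $\Phi_t(\mu)$ is within $Ce$ of $\Psi_t(x,u)-\Psi_t(W_{t-1},u_{t-1})$. Both claims now follow from the properties of $\Psi_t$. □

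## 5 Long Run Behavior

The first theorem needs no assumption on the shape of the prior. Its proof is in Appendix B.

**Theorem 1.** *There is a constant $C$, depending only on $B$ and $\beta$, such that for every $F$, every equilibrium, and every $h\in[-B,0]$ with $\varepsilon=F([h,0])>0$,*
$$\sum_{t=0}^\infty(h-W_t)^+\le C\,\big(1+\log(1/\varepsilon)\big).$$
*In particular, $W_t\to0$.*

So society escapes the Rothschild effect without any heterogeneity of priors. The order of the bound is optimal. Under any strategy $F_t\le2F_{t-1}+F$, and hence $F_t([h,0])\le2^{t+1}\varepsilon$. If $F$ puts mass $\varepsilon$ on $0$ and the rest on $-B$, total regret is therefore at least of order $\log(1/\varepsilon)$. For an agent who cannot copy it is at least of order $1/\varepsilon$.

The second theorem is the speed limit. Its proof is in Appendix C.

**Theorem 2.** *For every $\gamma>\kappa$ there is a constant $C$ such that, under any strategy and for every $t\ge1$, $F_t$ is first-order stochastically dominated by $G_{t,z}$ with $z=\gamma+C(1+R_t)/t$. Under Assumption R, $\liminf_T R_T^*/\log T\ge\alpha/\kappa$.*

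We can now state the main result.

**Theorem 3.** *Suppose Assumption R holds. For every $\beta\in[0,1)$ and every equilibrium,*
$$|W_t|\sim\frac{\alpha}{\kappa t}\qquad\text{and}\qquad R_T\sim R_T^*\sim\frac\alpha\kappa\log T .$$
*Moreover, under $F_t$ the variable $t|\theta|$ converges in law to the Gamma distribution with shape $\alpha$ and rate $\kappa$.*

If the noise has standard deviation $\sigma$, losses and regrets are multiplied by $\sigma$. Some assumption on the tail is needed for a logarithmic law: if $F$ has an atom at $0$, Theorem 1 shows that $R_T$ is bounded.

The proof uses four lemmas, proved in Appendix D. Each assumes R and refers to a fixed equilibrium. The first gives orders of magnitude.

**Lemma 8.** *We have $u_t\ge c\,m_t$ and $|V_t|\le|W_t|\le C/t$ for $t\ge1$. Moreover, $\liminf t|W_t|\ge\alpha/\kappa$ and $\liminf u_t/W_t^2\ge1/\alpha$.*

The second says that clearly bad arms disappear fast enough not to matter for the variance.

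**Lemma 9.** *For every $\delta>0$, $F_t(\theta<-\delta)=O(t^{-5})$. Consequently $F_t(|\theta|^3)=o(m_t)$.*

The third says that, in most periods, copying barely changes the second moment of an agent's belief. Define
$$\Delta_t=m_t^{-1}\,\mathrm E\big[\,|\nu_{t+1}(\theta^2)-m_t|\,;\text{ copy in period }t+1\big],$$
and note that $|m_{t+1}-m_t|\le\Delta_tm_t$.

**Lemma 10.** *$T^{-1}\sum_{t=T}^{3T}\Delta_t\to0$.*

The fourth identifies the speed.

**Lemma 11.** *For every $K>0$ and $\gamma\in(0,\kappa)$ there are $n\in\mathbb N$ and $\eta>0$ with the following property. For all large $a$, if $d_a\le Ku_a$ and $\max_{0\le k\le n}\Delta_{a+k}\le\eta$, then $V_{a+n}-V_a\ge\gamma n\,u_a$.*

To see where $\kappa$ comes from, measure posterior means in units of $u_a$. By Lemma 7(c) an agent's posterior mean follows a standard random walk. By Proposition 1(b) it is reset to the population average whenever it falls below that average. If the average rises by $\gamma$ per period, his lead over the average of the previous period follows the recursion of Lindley (1952), with stationary law $N(\gamma)$. But the mean lead is itself the rise in the average. Hence $\mathrm EN(\gamma)=\gamma$.

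**Proof of Theorem 3:** Fix $K$ and $\gamma<\kappa$, and take $n$ and $\eta$ from Lemma 11. Call $a$ *regular* if it satisfies the two conditions of that lemma. By Lemma 8, $\sum_{a\ge T}d_a=|V_T|\le C/T$, and $u_a\ge c/T^2$ for $a\in[T,2T]$. So at most a fraction $C/K$ of these periods violate the first condition. By Lemma 10 a vanishing fraction violate the second. Thus the regular periods have lower density at least $1-C/K$.

The sequence $1/|V_t|$ is nondecreasing. For regular $a$, Lemmas 8 and 11 give
$$\frac1{|V_{a+n}|}-\frac1{|V_a|}\ge\frac{V_{a+n}-V_a}{W_a^2}\ge\Big(\frac\gamma\alpha-o(1)\Big)n .$$
The sum of the left side over all $a<T$ is at most $n/|V_{T+n}|$. Letting $T\to\infty$, then $K\to\infty$ and $\gamma\uparrow\kappa$, we obtain $\limsup t|V_t|\le\alpha/\kappa$. The opposite bound follows from Lemma 8 and the definition of $V_t$.

Since $(1-\beta)|W_t|=|V_t|-\beta|V_{t+1}|$, also $t|W_t|\to\alpha/\kappa$. So $R_T\sim(\alpha/\kappa)\log T$, and Theorem 2 together with $R_T^*\le R_T$ gives the same for $R_T^*$.

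Finally, the laws of $t|\theta|$ are tight. By Theorem 2 and Lemma 4, any limit point stochastically dominates the Gamma distribution with shape $\alpha$ and rate $\gamma$ for every $\gamma>\kappa$, and hence for $\gamma=\kappa$. Its mean is at most $\alpha/\kappa$, so the two distributions coincide. □

## 6 Conclusion

Seeing one other person's action per period lets a society search an unlimited set of alternatives far faster than any of its members could alone. Agents do not internalize the effect of their choices on others, yet to first order this externality has no effect on long-run regret.

The efficiency result concerns undiscounted regret under the given meeting technology. It does not say that equilibrium maximizes discounted welfare. Our proofs also use normal noise, the absence of recall, and the absence of aggregate uncertainty that comes with infinitely many arms. They therefore do not cover Camargo's model with finitely many arms, where popularity is itself informative.

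## Appendix A

**Proof of Lemma 1:** For $\beta=0$, define the strategy recursively by choosing an option with the highest mean.

Let $\beta>0$. Represent a strategy by the functions $f_{\mathbf c}(y_0,\ldots,y_{t-1})$, which give the probability of the sequence of choices $\mathbf c=(c_1,\ldots,c_t)$ when the rewards are $y_0,\ldots,y_{t-1}$. These functions are characterized by $f_\emptyset=1$, $f_{\mathbf c}\ge0$, and $\sum_{c'}f_{(\mathbf c,c')}=f_{\mathbf c}$ almost everywhere. They form a convex, compact and metrizable set in the product of the weak* topologies of the spaces $L^\infty(\mathbb R^t)$.

Let $\theta_t$ be the quality used in period $t$. For continuous $\varphi$ we have $\mathrm E\varphi(\theta_t)=\sum_{\mathbf c}\int f_{\mathbf c}k_{\mathbf c}\,dy$. Here $k_{\mathbf c}(y)$ is the expectation of $\varphi(\theta_t)\prod_{s<t}(2\pi)^{-1/2}e^{-(y_s-\theta_s)^2/2}$ when the choices are fixed at $\mathbf c$. By dominated convergence, $k_{\mathbf c}$ is $L^1$-continuous under weak convergence of $F_0,\ldots,F_{t-1}$.

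By induction, each $F_t$ is continuous in the strategy that generates it. So the payoff from $f'$ against the sequence generated by $f$ is jointly continuous and affine in $f'$. The Kakutani–Fan–Glicksberg theorem gives a strategy that is a best response to itself. As $\beta>0$, it is optimal after almost every history that it reaches. □

## Appendix B

**Proof of Theorem 1:** If $V_t\ge M=M(t,z)$, Lemmas 3, 5 and 6 give
$$u(G_{t,z})\le u_t+2B(V_t-W_t)+2B(V_t-M)\le C(V_{t+1}-M).$$
So there is $c_1>0$, depending only on $B$ and $\beta$, such that
$$V_t\ge M(t,z)\quad\Longrightarrow\quad V_{t+1}\ge M(t,z)+c_1u(G_{t,z}).\tag{B.1}$$

We build a path of comparison measures slow enough for $V_t$ to stay ahead. Let $\delta\in(0,1)$, to be chosen below. Given a large integer $T$, set $t_1=\lfloor Te^{-(B+\delta)/\delta}\rfloor$. For real $s\in[t_1,T]$, set
$$z_s=h+\delta-\delta\log(T/s),\qquad G_s=G_{s,z_s},\qquad M_s=x(G_s).$$
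As $z_{t_1}\le-B$, we have $G_{t_1}=F$, and so $V_{t_1}\ge V_0\ge W_0=M_{t_1}$.

The derivative of $M_s$ is $\mathrm{Cov}_{G_s}(\theta,\psi_s)$, where $\psi_s(\theta)=-\frac12[(z_s-\theta)^+]^2-\delta(z_s-\theta)^+$. The function $\psi_s$ is bounded in terms of $B$ and has slope at most $3\delta$ on $\theta\ge z_s-2\delta$. Since $z_s\le h+\delta$, comparison with the mass of $[h,0]$ gives
$$G_s(\theta<z_s-2\delta)\le\varepsilon^{-1}e^{-3s\delta^2/2}.$$
Boundedness of $\psi_s$ also gives $G_s\le CG_t$, and hence $u(G_s)\le Cu(G_t)$, for $s\in[t,t+1]$. Therefore
$$M_{t+1}-M_t\le C_2\big(\delta\,u(G_t)+\varepsilon^{-1}e^{-3t\delta^2/2}\big),\tag{B.2}$$
where $C_2$ depends only on $B$. Fix $\delta\le c_1/(2C_2)$.

Because $G_t\succeq F$, we have $G_t([h,0])\ge\varepsilon$. So $M_t\le h-e^{-t\delta^2/2}$ implies $u(G_t)\ge\varepsilon e^{-t\delta^2}$. In that case (B.2) gives $M_{t+1}-M_t\le c_1u(G_t)$, provided $T\ge T_0=C(1+\log(1/\varepsilon))$ for a suitable $C$. By (B.1), the inequality $V_t\ge M_t$ then persists until either $t=T$ or $M_t>h-e^{-t\delta^2/2}$. As $V_t$ is nondecreasing,
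$$(h-V_T)^+\le e^{-t_1\delta^2/2}+\big(h-M(T,h+\delta)\big)^+\qquad\text{for }T\ge T_0.\tag{B.3}$$

Let $\Lambda(\lambda)=-\log\int e^{-\lambda(h-\theta)^+}dF$. This function is concave and increases from $0$ to $\log(1/\varepsilon)$. The measure $G_{T,h+\delta}$ dominates, in the order $\succeq$, the measure proportional to $e^{-\delta T(h-\theta)^+}F$. So the last term in (B.3) is at most $\Lambda'(\delta T)$, and $\sum_{T\ge1}\Lambda'(\delta T)\le\delta^{-1}\log(1/\varepsilon)$.

The terms $e^{-t_1\delta^2/2}$ sum over $T$ to a constant, and the periods before $T_0$ contribute at most $B(T_0+1)$. Finally, $\sum_t(V_t-W_t)\le\beta B/(1-\beta)$ by Lemma 6. □

## Appendix C

**Proof of Theorem 2:** We bound the spread of a fictitious quality $\lambda>0$, slightly better than that of any real arm, and then use convexity.

(A) For $\epsilon>0$, let $N_\epsilon$ be the maximum of the random walk with increments $\xi+\epsilon\xi^+-\gamma$. For small $\epsilon$ this walk has negative drift, and $N_\epsilon$ has a finite exponential moment. As $\epsilon\downarrow0$, $\mathrm EN_\epsilon\to\mathrm EN(\gamma)<\gamma$. Fix $\epsilon$ with $\mathrm EN_\epsilon<\gamma$. Then fix $\lambda>0$ so small that
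$$\ell=\lambda\gamma-\lambda^2/2>0\qquad\text{and}\qquad\rho=e^{-\ell}\,\mathrm Ee^{\lambda N_\epsilon}<1 .$$
Put $\delta=\lambda\epsilon$ and $j_s=F_s(\theta<-\delta)\le|W_s|/\delta$. Let $A=2/(1-\rho)$, choose $K$ with $A(t+1)\le Ke^{\ell t}$ for all $t\ge0$, and define
$$b_t=Ke^{\ell t}\prod_{s<t}(1+Aj_s).$$

(B) We show by induction that $L_t(\lambda)\le b_t$. If an arm has quality $\theta\in[-\delta,0]$ and yields the reward $\theta+\xi$, the log likelihood ratio of $\lambda$ against $\theta$ is
$$(\lambda-\theta)\xi-(\lambda-\theta)^2/2\le\lambda(\xi+\epsilon\xi^+-\gamma)+\ell .$$
Let $E_s$ be the event that an agent is in cohort $s$ in period $t$, and let $\xi_i$ be his noise in period $i$. Change measure in (1) from $\lambda$ to $\theta$, and integrate over $\theta\in[-\delta,0]$ with respect to $F_s$. This bounds $(1-j_s)p_{s,t}(\lambda)$. Since $p_{s,t}(\lambda)\le1$, we get
$$p_{s,t}(\lambda)\le j_s+e^{\ell(t-s-1)}\,\mathrm E\Big[\exp\Big(\lambda\sum_{i=s+1}^{t-1}(\xi_i+\epsilon\xi_i^+-\gamma)\Big);E_s\Big].$$
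The events $E_s$ are disjoint. The largest of the sums in the exponent is stochastically smaller than $N_\epsilon$. Also, $b_se^{\ell(t-s)}\le b_t$. So (2) and the induction hypothesis give
$$L_t(\lambda)\le(t+1)+\sum_{s<t}j_sb_s+\rho\,b_t .$$
As $b_{s+1}-b_s\ge Aj_sb_s$, each of the first two terms is at most $b_t/A$. This completes the induction.

(C) It follows that $\log L_t(\lambda)+t\lambda^2/2\le\lambda tz$ for $z=\gamma+C(1+R_t)/t$, where $C$ depends only on $\gamma$. On $[-B,0]$ the density $dF_t/dG_{t,z}$ equals
$$r(\theta)=Z\,L_t(\theta)\,e^{t\theta^2/2-tz\theta},\qquad Z=\int e^{tz\theta-t\theta^2/2}dF\le1 .$$
The function $r$ is convex on $\mathbb R$ by Lemma 2, and $r(\lambda)\le1$. So if $\theta<\theta'\le0$ and $r(\theta)\le1$, then $r(\theta')\le1$. This single crossing gives the stochastic dominance.

(D) Assume R and fix $\gamma'>\gamma$. Consider any strategy with $R_T\le(\alpha/\kappa)\log T$. For large $T$ and all $t\in[(\log T)^2,T)$ we have $z\le\gamma'$, and so $|W_t|\ge|M(t,\gamma')|$. By Lemma 4, $R_T\ge(\alpha/\gamma'-o(1))\log T$, uniformly over such strategies. Now let $\gamma,\gamma'\downarrow\kappa$. □

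## Appendix D

Constants in this appendix may also depend on $F$ and on the equilibrium.

**Proof of Lemma 8:** Since $L_t$ is nondecreasing, $F_t$ is a mixture of the conditional laws $F(\cdot\mid[-x,0])$, $0<x\le B$. For these laws the ratio of variance to second moment tends to $(\alpha+1)^{-2}$ as $x\downarrow0$, by Assumption R. It is also bounded away from zero when $x$ is. The variance of a mixture is at least the average variance, so $u_t\ge cm_t$.

By Lemma 6, $|V_t|\le|W_t|$ and $d_t\ge cm_t\ge cV_t^2$. Hence $1/|V_{t+1}|-1/|V_t|\ge c$, and $|W_t|\le|V_t|/(1-\beta)\le C/t$. Thus $R_t=O(\log t)$, and Theorem 2 and Lemma 4 give $\liminf t|W_t|\ge\alpha/\kappa$.

By Lemma 4 and continuity of $M(t,\cdot)$, for large $t$ there is $z_t$ in a fixed compact subset of $(0,\infty)$ with $M(t,z_t)=W_t$. Lemmas 3 and 4 give $u_t\ge u(G_{t,z_t})\sim W_t^2/\alpha$. □

**Proof of Lemma 9:** Fix $\delta$. Let $g=|\theta|$ and $j_t=F_t(g>\delta)$, and let $\zeta_t$ be the fraction of agents who copy in period $t$.

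(A) *There is $Z$ such that, for large $s$, an agent who copies in period $s+1$ and receives a reward of at most $-Z$ switches at once.*

Take $Z>B$, and let $\mu$ be $F_s$ updated by the reward $-Z$. The likelihood $e^{Zg-g^2/2}$ divided by $1+(Z-B)g$ is nondecreasing in $g$. Hence
$$x(\mu)\le W_s-\frac{(Z-B)\,u_s}{1+(Z-B)|W_s|}.$$
Rewards never exceed their noise terms. So Lemma 7(b), applied to $F_s$, shows that the posterior mean after $k$ further rewards satisfies $\mathrm E(X_k-W_s)^+\le2\sqrt{k+1}\,m_s$. Also $W_{s+1}\ge W_s-Cu_s$. For large $s$, inequality (4) now gives
$$\Phi_{s+2}(\mu)\le-(Z-B)u_s/2+Cm_s,$$
with $C$ independent of $Z$. By Lemma 8 this is negative if $Z$ is large. Lemma 5 extends the conclusion to lower rewards.

(B) *There is $c'>0$ such that, for large $T$, at least $T/5$ periods $t\in[T,2T+2]$ have $\zeta_t\le1-c'$.*

By Lemma 8, at least half of the periods $s\in[T,2T]$ have $d_s+d_{s+1}\le C/T^2$. For these, Lemma 6 gives $U_{s+2}\le W_s+C/T^2$.

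By Theorem 2, Lemma 4 and Markov's inequality, there are $c_0,C_0>0$ with $F_s(2c_0/s\le g\le C_0/s)\ge1/2$ for large $s$. Monotonicity of $L_s$ and Assumption R then give $F_s(g\le c_0/s)\ge c$. Starting from $F_s$, a reward $Y>0$ raises the posterior mean by at least
$$-\mathrm{Cov}_{F_s}(g,e^{-Yg})=\tfrac12\,\mathrm E\big[(g-g')(e^{-Yg'}-e^{-Yg})\big]\ge cYe^{-YC_0/s}/s^2,$$
where $g'$ is an independent copy of $g$.

So there is a constant $Y$ such that, for the periods $s$ above, a first reward of at least $Y$ lifts the mean above $U_{s+2}$. The agent then keeps, since even keeping forever beats switching. Such a reward has probability at least $c$. Thus $1-\zeta_{s+2}\ge c\,\zeta_{s+1}$, and one of $\zeta_{s+1},\zeta_{s+2}$ is at most $1/(1+c)$.

(C) *For large $t$ and all $n\ge1$, the fraction of agents who in period $t$ keep an arm with $g>\delta$, having observed $n$ rewards from it, is at most $2e^{-n\delta^2/32}$.*

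A keeper has $(1-\beta)x(\nu_t)\ge U_t\ge V_{t-1}$, and $V_{t-1}\to0$. So for large $t$ he regards $g>\delta$ as no more likely than $g\le\delta/4$. Split the event according to whether the sum of his $n$ rewards exceeds $-n\delta/2$.

If it does and $g>\delta$, his last $n$ noise terms sum to more than $n\delta/2$. If it does not, the comparison of posteriors allows us to replace $g>\delta$ by $g\le\delta/4$. Then his noise terms sum to at most $-n\delta/4$. Normal tail bounds finish this step.

(D) Consider cohort $s$ in a period $t\ge s+2$, with $s$ large. Let $b\ge-Z$ be its first threshold and $y$ its first reward. By Lemma 5, $p_{s,t}(\theta)$ is the product of three factors: $\zeta_{s+1}$, the probability $\Pr(y>b\mid\theta)$, and the conditional probability of passing the later thresholds.

The third factor is nondecreasing in $\theta$, because the law of $y$ given $y>b$ increases stochastically with $\theta$. Log-concavity of the normal tail, applied to the second factor, then gives $p_{s,t}(-\delta)\le(1-2c)\,p_{s,t}(-\delta/2)$ uniformly in $b\ge-Z$. Since $F_s(g\le\delta/2)\to1$, the share of this cohort with $g>\delta$ is at most $(1-c)j_s$.

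Take $n=\lceil C\log T\rceil$ so that the bounds in (C), summed from $n$ on, are at most $T^{-6}$. For large $T$ and all $t\ge T$,
$$j_t\le\zeta_t\,j_{t-1}+(1-\zeta_t)(1-c)\max_{t-n\le s<t}j_s+T^{-6}.$$
Let $\hat\jmath_t$ solve this recursion with equality and without the last term, starting from $\hat\jmath_s=1$ for $s<T$. Then $j_t\le\hat\jmath_t+(t-T+1)T^{-6}$.

The running maximum $H_t=\max_{t-n\le s<t}\hat\jmath_s$ is nonincreasing. If $\zeta_t\le1-c'$, then $\hat\jmath_t\le(1-cc')H_t$. By induction the same bound holds for all later terms, so $H_{t+n}\le(1-cc')H_t$. By (B) there are at least $cT/n$ such periods in $[T,2T+2]$ that are $n$ apart. Hence, for $t\in[3T,4T]$,
$$j_t\le e^{-cT/\log T}+4T^{-5}.$$

This proves the first claim. The second follows from $F_t(g^3)\le\delta m_t+B^3j_t$ and $m_t\ge c/t^2$, since $\delta$ is arbitrary. □

**Proof of Lemma 10:** Let $f(\theta)=\theta^2+T^{-3}$ and $I(r)=r-1-\log r\ge0$. Define
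$$J_t=\log F_t(f)-\mathrm E\log\mu_t(f)=\min_{b>0}\mathrm E\,I(\mu_t(f)/b).$$
Then $J_t\ge0$ and $J_T\le C\log T$. Evaluate the minimum defining $J_{t+1}$ at $b=F_t(f)$, where copiers contribute zero. This gives
$$J_{t+1}\le J_t+\mathrm E\log\frac{\mu_t(f)}{\nu_{t+1}(f)}-\mathrm E\Big[I\Big(\frac{\nu_{t+1}(f)}{F_t(f)}\Big);\text{ copy in period }t+1\Big].\tag{D.1}$$

Condition on $\mu_t=\mu$, and let $\hat\mu=f\mu/\mu(f)$. By Bayes' rule, $\mu(f)/\mu^y(f)$ is the ratio of the density of $y$ under $\mu$ to its density under $\hat\mu$. So the middle term in (D.1) is an expected relative entropy. By joint convexity, this relative entropy is at most
$$\tfrac12\iint(\theta-\theta')^2\,\mu(d\theta)\hat\mu(d\theta')\le\mu(\theta^2)+\hat\mu(\theta^2)\le\mu(\theta^2)+\delta^2+CT^3\mu(\theta<-\delta)$$
for every $\delta>0$. By Lemmas 8 and 9, the middle term therefore tends to zero uniformly over $t\in[T,3T]$.

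Summing (D.1), we see that the average of the last term over these periods tends to zero. To finish, note that $F_t(f)\le2m_t$ for large $T$, and that for each $\eta>0$ there is $C_\eta$ with $|r-1|\le\eta+C_\eta I(r)$ for all $r>0$. □

**Proof of Lemma 11:** Let $n$ be a large integer. Suppose that the conclusion fails for this $n$ and every $\eta$. Then there is a sequence $a\to\infty$ along which
$$d_a\le Ku_a,\qquad\max_{0\le k\le n}\Delta_{a+k}\to0,\qquad V_{a+n}-V_a<\gamma n\,u_a .$$
We derive a contradiction when $n$ is large in terms of $K$ and $\gamma$. Limits are taken along this sequence with $n$ fixed, and constants do not depend on $n$.

Write $u=u_a$. For $k\le n$ we have $m_{a+k}=m_a+o(u)$, since $m_a\le Cu$. The ratios $(W_{a+k}-W_a)/u$ are bounded below by Proposition 1(a). They are bounded above because $W_{a+k}\le V_{a+n}$ and $V_a\le W_a+CKu$. Pass to a subsequence on which they converge to limits $\omega_k$, with $\omega_0=0$.

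Then $W_{a+k}^2=W_a^2+o(u)$, and so $u_{a+k}=u+o(u)$. By Lemmas 8 and 9, $e_t(F_s)=o(u)$ for $s,t\in[a,a+n]$. Define
$$\chi_k=\big(x(\mu_{a+k})-W_a\big)/u,$$
so that $\mathrm E\chi_k\to\omega_k$.

(A) *For $1\le k\le n$, $\mathrm E(\omega_{k-1}-\chi_k)^+\to0$. In particular, $\omega_k$ is nondecreasing in $k$.*

Let $t=a+k$ and $\mu=\mu_t$. Let $E$ be the event that $x(\mu)<W_{t-1}$ and $u(\mu)>u_{t-1}$. The map $e_t$ is linear, so $\mathrm Ee_t(\mu)=e_t(F_t)=o(u)$. By Proposition 1(b) it therefore suffices to show that
$$\mathrm E[u(\mu)-u_{t-1};E]=o(u).$$

Choose a large constant $Z$ and then a small constant $\epsilon>0$. The part of $E$ where $\mu(|\theta|^3)>\epsilon u(\mu)$ contributes at most $F_t(|\theta|^3)/\epsilon=o(u)$.

On the rest of $E$, consider a reward $y\in[-Z-1,-Z]$, which has probability at least $c$. Lemma 7(c) and the bound $W_{t-1}\le W_t+Cu_{t-1}$ give
$$x(\mu^y)\le W_t-(Z-C-1)\,u(\mu),\qquad u(\mu^y)\le2u(\mu).$$
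By Proposition 1(a), the agent then copies in period $t+1$. On $E$ we have $x(\mu)^2>W_{t-1}^2$, and so
$$u(\mu)-u_{t-1}\le\mu(\theta^2)-m_{t-1}\le|\mu^y(\theta^2)-m_t|+|m_t-m_{t-1}|+C\mu(|\theta|^3).$$
This part therefore contributes at most $C\big(\Delta_tm_t+\Delta_{t-1}m_{t-1}+F_t(|\theta|^3)\big)=o(u)$.

(B) Call an agent *renewed at $k$* if he has copied in one of the periods $a+1,\ldots,a+k$. *For such an agent and $k<n$,*
$$\chi_{k+1}=\max\{\chi_k+\xi_{a+k},\,\omega_k\}+o(1)\quad\text{in probability},\tag{D.2}$$
*where $\xi_{a+k}$ is his noise in period $a+k$.*

Indeed, his belief is some $F_s$ with $a\le s<a+k$, updated by at most $n$ rewards. These rewards are bounded outside an event of arbitrarily small probability. By Lemma 7(c), his belief has variance $u+o(u)$, its value of $e_t$ is $o(u)$, and a reward $y$ moves its mean by $yu+o(u)$. Also, $y-\xi_{a+k}$ is the quality of his arm, which tends to zero in probability. Proposition 1(b) now gives (D.2).

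(C) *There is $l\le2n^{3/4}$ such that the fraction of agents not renewed at $l+1$ has upper limit at most $\pi_n$, where $\pi_n\to0$ as $n\to\infty$.*

Since $\sum_{k<n}d_{a+k}\le nu$, some $l\in[n^{3/4},2n^{3/4}]$ has $d_{a+l}\le2n^{1/4}u$. Pass to a subsequence on which $l$ is constant. Lemma 6 gives $V_{a+l}\ge W_a+clu$. Hence, for large $n$,
$$\omega_l\ge cl-Cn^{1/4}\ge cl/2 .$$

Let $X$ be the posterior mean that an agent would hold about his period $a$ arm if he used it through period $a+l$. Lemmas 6 and 7(a) give
$$\mathrm E(X-W_a)^+\le\mathrm E\big(x(\nu_{a+1})-W_a\big)^++\sqrt l\,\mathrm Eu(\nu_{a+1})\le(CK+\sqrt l)\,u .$$
An agent who is not renewed at $l+1$ has $\chi_{l+1}=(X-W_a)/u$. By (A) this is at least $\omega_l-o(1)$ in probability. Markov's inequality gives the claim, with $\pi_n=C(Kn^{-3/4}+n^{-3/8})$.

(D) Fix $\gamma'\in(\gamma,\kappa)$. Since $\mathrm EN(\gamma')>\gamma'$, there are $J\in\mathbb N$ and $\epsilon'>0$, independent of $n$, such that
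$$\mathrm E\max_{0\le j\le J}(S_j-\gamma'j)\ge\gamma'+\epsilon'.\tag{D.3}$$

Let $l+J<k\le n$. By (A) and (D.2), an agent renewed at $l+1$ satisfies $\chi_k-\omega_{k-1}\ge Y_k-o(1)$ in probability, where
$$Y_k=\max_{0\le j\le J}\Big(\omega_{k-j-1}-\omega_{k-1}+\sum_{i=1}^j\xi_{a+k-i}\Big).$$
Because $\omega$ is nondecreasing, $Y_k$ lies between zero and the largest partial sum. So $\mathrm EY_k^2\le4J$ by Doob's inequality. Take expectations, using (A) for the negative part of $\chi_k-\omega_{k-1}$, and using (C) with the Cauchy–Schwarz inequality for the agents who are not renewed. We get $\omega_k-\omega_{k-1}\ge\mathrm EY_k-2\sqrt{J\pi_n}$, that is,
$$\omega_k\ge\mathrm E\max_{0\le j\le J}(\omega_{k-j-1}+S_j)-2\sqrt{J\pi_n}.$$

Take $n$ so large that $2\sqrt{J\pi_n}\le\epsilon'$, and put $D_k=\omega_k-\gamma'k$. By (D.3), $D_k\ge\min_{0\le j\le J}D_{k-j-1}$ for $l+J<k\le n$. Hence
$$D_n\ge\min_{k\le l+J}D_k\ge-\gamma'(l+J).$$
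Since $V_{a+n}\ge W_{a+n}$ and $V_a\le W_a+CKu$,
$$\liminf\frac{V_{a+n}-V_a}{u}\ge\omega_n-CK\ge\gamma'(n-2n^{3/4}-J)-CK .$$
For large $n$ the right side exceeds $\gamma n$, a contradiction. □
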